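# Optimal Affine Leader Functions for Nonconvex Quadratic Followers: An Inertia Test for Two Types, and Undecidability for Three Types under Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine leader function is sought that induces a prescribed interior equilibrium of a reverse Stackelberg game. The follower's cost is quadratic, may be indefinite, and is known only up to finitely many types. For at most two types and an unconstrained leader, existence is characterized by a first-order condition and a count of positive eigenvalues along a segment of matrices. A similar test settles the case of one type with ellipsoidal decision spaces, the leader's being open. Both tests take polynomial time, whereas three types make the problem strongly NP-hard.

The gap widens in the infinitely repeated, unconstrained game with costs that have no linear terms, if the leader may use any bounded causal linear rule with fading memory. For two types, the static test remains exact. For three types, existence is undecidable, and no computable function bounds the memory needed. The proof encodes entangled strategies of nonlocal games in three quadratic costs and applies the theorem MIP\* = RE.

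**Keywords:** Stackelberg games, Existence conditions, Quadratic matrix inequalities, Undecidability

## 1 Introduction

In a reverse Stackelberg game, the leader announces her decision as a function of the follower's decision, in order to steer him to a point of her choice [1]. Zheng and Başar [2] showed that an affine function suffices when there are no constraints and the follower's cost is strictly convex, differentiable, and sensitive to the leader's decision.

Groot, De Schutter, and Hellendoorn [3] dropped convexity and smoothness. They observed that, with several leader variables, an optimal affine function can exist even when the desired point lies inside the convex hull of the follower's sublevel set. Their condition for this case [3, Proposition 3.3] asks for an affine subspace that meets the sublevel set only at the desired point, but gives no means of deciding whether there is one. They also single out constraints, incomplete information, and dynamics as needing further work. Uncertainty has been treated through sensitivity minimization [4], and multistage incentives through gradient-based design [5].

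This article determines how far checkable existence conditions can go for quadratic costs. Table 1 lists the results. The main one is Theorem 5.2: in a repeated game with no state, no noise, and only three possible followers, no algorithm decides whether an optimal affine leader function with fading memory exists.

**Table 1: Existence of an optimal affine leader function, under the assumptions of Sect. 2.4**

| Setting | Exact polynomial-time test | One further type |
|---|---|---|
| Static, unconstrained leader | Two types (Theorem 3.1) | Strongly NP-hard (Theorem 5.1) |
| Static, ellipsoidal decision spaces | One type (Theorem 4.1) | Strongly NP-hard (Theorem 5.1) |
| Repeated, fading memory | Two types (Theorem 3.2) | Undecidable (Theorem 5.2) |

The positive results rest on Lemma 3.1, a version of Yuan's lemma [6] for subspaces instead of vectors. Its proof uses the classical decomposition of symmetric pencils [7]. The closest result known to me is the theorem of Li and Sze [8] on common isotropic subspaces of Hermitian pairs, and the lemma itself may be known in some form. The S-lemma [9] and its matrix version [10] concern implications between quadratic inequalities. Here, two nonconvex matrix inequalities must be solved jointly.

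The negative results draw on several earlier ideas. Linking decisions to relax incentive constraints is familiar from mechanism design [11]. A jump between two and three occurs in simultaneous stabilization [12], although that result excludes only tests by finitely many rational operations. Systems of projections indexed by hypergraphs appear in [13], and unitaries acting on an auxiliary space appear in the theory of factorizable channels [14]. The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright, and Yuen [15]. The new step is an encoding in just three quadratic costs, with errors that do not grow with the horizon.

Section 2 defines the games. Sections 3 and 4 give the existence conditions, Sect. 5 treats three types, and Sect. 6 concludes. The Appendix derives the required form of the result of [15].

## 2 Preliminaries

### 2.1 Reverse Stackelberg Game

Let $u\in\Omega_{\mathrm L}\subseteq\mathbb R^m$ and $x\in\Omega_{\mathrm F}\subseteq\mathbb R^n$ be the deviations of the leader's and follower's decisions from the desired equilibrium, and let $z=(u,x)$. The follower has one of $q$ types. Relative to the desired equilibrium, type $i$ has cost

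$$J_i(z)=g_i^\top z+z^\top A_i z, \tag{1}$$

where $A_i$ is any symmetric matrix.

An affine leader function through the desired equilibrium has the form $u=Bx$. It is *optimal* if $B\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}$ and

$$J_i(Bx,x)>0\qquad\text{for all } i \text{ and all } x\in\Omega_{\mathrm F}\setminus\{0\}. \tag{2}$$

This is the problem of [3] for the nonconvex, nonsmooth follower cost $\min_iJ_i$.

### 2.2 Repeated Game

At stages $t=0,1,\dots$, the leader applies a causal rule

$$u_t=\sum_{\sigma\le t}B_{t\sigma}x_\sigma$$

that defines a bounded operator on square-summable sequences. It is *optimal* if, for some $\delta>0$,

$$\sum_tJ_i(u_t,x_t)\ge\delta\sum_t|x_t|^2\qquad\text{for all } i \text{ and all square-summable } (x_t).$$

The rule has *memory $M$* if $B_{t\sigma}=0$ for $t>\sigma+M$. It has *fading memory* if

$$\lim_{M\to\infty}\ \sup_\sigma\sum_{t>\sigma+M}\|B_{t\sigma}\|_{\mathrm{Fr}}^2=0 .$$

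This includes all rules with finite memory and all rules whose impulse responses decay at a uniform exponential rate. The rule is *periodic* if $B_{t+T,\sigma+T}=B_{t\sigma}$ for some $T\ge1$ and all $t,\sigma$.

### 2.3 Notation

- $n_+(A|_{\mathcal Z})$ is the number of positive eigenvalues of the form $A$ restricted to the subspace $\mathcal Z$.
- $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm.
- For a horizon $T$, put $\tau(X)=\operatorname{tr}(X)/T$ and $\|X\|_T=\|X\|_{\mathrm{Fr}}/\sqrt T$. A matrix defined for one stage acts on sequences stage by stage.
- If a rule is restricted to inputs supported on the first $T$ stages, its *head* $B'$ gives the outputs at those stages and its *tail* $B''$ gives all later outputs.

Fading memory implies

$$\|B''\|_T\to0\qquad(T\to\infty). \tag{3}$$

Indeed, the last $M$ input stages contribute $O(M/T)$ to $\|B''\|_T^2$, and the others contribute at most the supremum in the definition of fading memory.

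### 2.4 Assumptions

**[A.1]** The desired equilibrium is an interior point of $\Omega_{\mathrm L}\times\Omega_{\mathrm F}$.

**[A.2]** In the repeated game, decisions are unconstrained and $g_i=0$ for all $i$.

**[A.3]** In statements about algorithms, all data are rational and the dimensions are part of the input.

Put $\mathcal Z=\{z:g_i^\top z=0\text{ for all }i\}$. By A.1, condition (2) holds if and only if

$$\operatorname{graph}B\subseteq\mathcal Z\quad\text{and every }A_i\text{ is positive definite on }\operatorname{graph}B. \tag{4}$$

## 3 Existence Conditions for Two Types

Write $A(\theta)=(1-\theta)A_1+\theta A_2$. A single type is covered by taking the two types equal.

**Lemma 3.1.** *For real symmetric matrices $A_1,A_2$, the largest dimension of a subspace on which both are positive definite equals $\min_{\theta\in[0,1]}n_+(A(\theta))$.*

*Proof.* Every $A(\theta)$ is positive definite on such a subspace, which gives one inequality. For the other, let the minimum be $r\ge1$.

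By compactness, the $r$-th largest eigenvalue of $A(\theta)$ exceeds some $\delta>0$ on $[0,1]$. We may therefore replace the $A_i$ by any $\tilde A_i$ with $A_i-\delta I\prec\tilde A_i\prec A_i$. Every combination still has at least $r$ positive eigenvalues, and a positive subspace for the new pair serves for the old one. After a generic such replacement, $A_1$ is invertible and $A_1^{-1}A_2$ has distinct complex eigenvalues.

Eigenvectors $v,w$ for different eigenvalues satisfy $v^\top A_1w=v^\top A_2w=0$. The real space thus splits into lines and planes that are mutually orthogonal for both forms.

Consider the plane of a nonreal eigenvalue $\mu$, with eigenvector $v$. Since $A_1$ is invertible, we can normalize $v^\top A_1v=1$. At $z=cv+\bar c\bar v$,

$$z^\top A(\theta)z=2\operatorname{Re}\big((1-\theta+\theta\mu)c^2\big).$$

The plane contributes exactly one positive eigenvalue for each $\theta$. Since $\mu$ is nonreal, some $c$ makes both forms positive.

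On a line, the value of $A(\theta)$ at a spanning vector is affine in $\theta$. Select one common positive vector from each plane, and one from each line that is positive throughout $[0,1]$. If this gives $r$ vectors, we are done. Otherwise, suppose that $h$ more are needed.

The remaining lines that are positive somewhere have positivity intervals $[0,\alpha_i)$ or $(\beta_j,1]$. Every $\theta\in[0,1]$ lies in at least $h$ of these intervals. Taking $\theta=0$ and $\theta=1$ shows that there are at least $h$ of each kind. Order them so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. For $i\le h$, the point $\alpha_i$ lies in at most $i-1$ intervals of the first kind, so

$$\beta_{h+1-i}<\alpha_i .$$

Scale the two corresponding vectors to have values $\alpha_i-\theta$ and $\theta-\beta_{h+1-i}$. Their sum has a positive value independent of $\theta$.

This supplies the $h$ missing vectors. The $r$ selected vectors are positive and mutually orthogonal for both forms, so they span the required subspace. □

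**Theorem 3.1.** *Let $q=2$ and $\Omega_{\mathrm L}=\mathbb R^m$, and assume A.1. An optimal affine leader function exists if and only if the projection $(u,x)\mapsto x$ maps $\mathcal Z$ onto $\mathbb R^n$ and*

$$n_+\big(A(\theta)|_{\mathcal Z}\big)\ge n\qquad\text{for all }\theta\in[0,1]. \tag{5}$$

*Proof.* Necessity follows from (4).

Conversely, Lemma 3.1 gives a matrix $W$ with $n$ columns in $\mathcal Z$ such that $W^\top A_iW\succ0$ for $i=1,2$. Surjectivity gives a matrix $W_0$ with columns in $\mathcal Z$ and $x$-block $I$. For all sufficiently small $\delta>0$, the matrix $W+\delta W_0$ satisfies the same two inequalities and has an invertible $x$-block. Its range is a graph satisfying (4). □

**Example 3.1.** Let

$$J_1=4u_1^2-u_2^2-3x_1^2+2x_2^2,\qquad J_2=-u_1^2+4u_2^2+2x_1^2-3x_2^2 .$$

The sublevel set $\{\min_iJ_i\le0\}$ contains all coordinate axes, so it has no supporting hyperplane. The positivity intervals of $u_1,x_2,u_2,x_1$ are $[0,0.8)$, $[0,0.4)$, $(0.2,1]$, and $(0.6,1]$. They cover $[0,1]$ at least twice. The proof of Lemma 3.1 pairs $u_1$ with $x_1$ and $u_2$ with $x_2$. Indeed, $u=x$ gives $J_1=J_2=|x|^2$.

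With two types, fading memory adds nothing.

**Theorem 3.2.** *Let $q=2$ and assume A.2. The repeated game has an optimal rule with fading memory if and only if (5) holds. In that case, a constant rule $u_t=Bx_t$ is optimal.*

*Proof.* Sufficiency follows from Theorem 3.1.

Suppose that an optimal rule exists and $n_+(A(\theta))\le n-1$ for some $\theta$. Consider inputs supported on the first $T$ stages. Impose at most $(n-1)T$ linear equations so that the positive part of $A(\theta)$ annihilates $(u_t,x_t)$ for all $t<T$. This leaves a subspace of dimension at least $T$.

On that subspace, the first $T$ stages contribute a nonpositive amount to the mixed cost. Optimality therefore gives $\|A(\theta)\|\,|B''x|^2\ge\delta|x|^2$. Summing over $T$ orthonormal vectors yields $\|A(\theta)\|\,\|B''\|_T^2\ge\delta$ for every $T$, contradicting (3). □

## 4 Constrained Decision Spaces

Consider one type, with matrix $A$, and ellipsoids that need not be centered at the desired equilibrium:

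$$\Omega_{\mathrm F}=\{x:\varphi(x)\ge0\},\qquad \varphi(x)=1+2f^\top x-x^\top Fx,$$

$$\Omega_{\mathrm L}=\{u:\psi(u)>0\},\qquad \psi(u)=1+2l^\top u-u^\top Lu,$$

where $F,L\succ0$. Let $Q_\lambda$ be the matrix of the quadratic form

$$(1-\lambda)\big(\lambda x^\top Fx-u^\top Lu\big)-\big(l^\top u-\lambda f^\top x\big)^2 .$$

**Theorem 4.1.** *For one type and these decision spaces, an optimal affine leader function exists if and only if there is a $\lambda\in(0,1)$ such that*

$$n_+\big(((1-\theta)A+\theta Q_\lambda)|_{\mathcal Z}\big)\ge n\qquad\text{for all }\theta\in[0,1]. \tag{6}$$

*Proof.* Suppose that $B\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}$. By compactness, $\psi(Bx)\ge\delta(1+|x|^2)$ on $\Omega_{\mathrm F}$ for some $\delta>0$. Since $\varphi(0)>0$, the S-lemma [9] gives $\lambda\ge0$ with

$$\psi(Bx)-\lambda\varphi(x)\ge\delta(1+|x|^2)\qquad\text{for all }x\in\mathbb R^n .$$

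The homogenization of the left side is thus positive definite. Conversely, positive definiteness for some $\lambda\ge0$ implies $B\Omega_{\mathrm F}\subseteq\Omega_{\mathrm L}$.

The constant term is $1-\lambda$. By a Schur complement, positive definiteness means that $\lambda<1$ and $Q_\lambda\succ0$ on $\operatorname{graph}B$. This also excludes $\lambda=0$.

By (4), an optimal $B$ therefore exists exactly when, for some $\lambda\in(0,1)$, both $A$ and $Q_\lambda$ are positive definite on a graph in $\mathcal Z$. Since $Q_\lambda\preceq0$ on $\{x=0\}$, every $n$-dimensional subspace that is positive for $Q_\lambda$ is a graph. Lemma 3.1 completes the proof. □

*Remark 4.1.* Suppose that some $B_0$ with graph in $\mathcal Z$ maps $\Omega_{\mathrm F}$ into the open ellipsoid. Then the theorem also holds for the closed leader ellipsoid: replace an optimal $B$ by $(1-\delta)B+\delta B_0$ with $\delta>0$ small.

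**Proposition 4.1.** *The conditions of Theorems 3.1, 3.2, and 4.1 can be decided in polynomial time.*

*Proof.* Surjectivity is a rank test. In a rational basis of $\mathcal Z$, the characteristic polynomials of the matrices in (5) and (6) have coefficients that are polynomials in $(\lambda,\theta)$. These coefficients can be computed in polynomial time by interpolation.

All eigenvalues are real, so Descartes' rule determines $n_+$ exactly from the signs of the coefficients. Each condition is thus a sentence in at most two real variables, with a Boolean part that can be evaluated in polynomial time. For a fixed number of variables, such sentences are decidable in polynomial time [16]. □

## 5 Three Types

With a third type, the eigenvalue test fails and memory becomes useful.

**Example 5.1.** Let $m=2$, $n=1$, and

$$J_1=u_1u_2-x^2,\qquad J_2=u_1^2-u_1u_2-x^2,\qquad J_3=u_2^2-u_1u_2-x^2 .$$

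If all three were positive, then $u_1u_2>0$ and $|u_1|>|u_2|>|u_1|$. Hence no static leader function is optimal, affine or otherwise.

In the repeated game, answer $(x_{2b},x_{2b+1})=(a,a')$ by

$$u_{2b+2}=(2a,\ a-2a'),\qquad u_{2b+3}=(2a',\ a'+2a),$$

with $u_0=u_1=0$. The three total costs are $1$, $1$, and $2$ times $\sum_tx_t^2$, so this rule is optimal. In particular, every convex combination of the three forms has a positive eigenvalue.

**Theorem 5.1.** *In the static game, deciding whether an optimal affine leader function exists is strongly NP-hard for three types without constraints. It is also strongly NP-hard for two types when the decision spaces are balls, of the form in Sect. 4.*

**Theorem 5.2.** *There is an algorithm that converts a Turing machine into three rational costs of the form*

$$J_i(u,x)=u^\top P_iu-x^\top R_ix \tag{7}$$

*such that the following hold for the repeated game.*

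1. *If the machine halts, there is an optimal rule that is periodic and has finite memory.*
2. *If it does not halt, no rule with fading memory is optimal.*

*Existence is therefore undecidable for every class of rules between these two classes. Moreover, no computable function of the input length bounds the memory needed in the instances where finite memory suffices.*

Both theorems come from one construction.

### 5.1 Construction

A *cover system* consists of indices $1,\dots,N$ and a nonempty finite list of nonempty tuples $e$ of indices, with repetitions allowed. Its size $s\ge2$ is $N$ plus the total length of the tuples.

An *exact solution of order $T$* consists of real orthogonal projections $E_j$ of size $T\times T$ with $\sum_{j\in e}E_j=I$ for every $e$. A *$\rho$-solution of order $T$* consists of real symmetric $T\times T$ matrices $0\preceq E_j\preceq I$ with

$$\|E_j-E_j^2\|_T\le\rho,\qquad \Big\|\sum_{j\in e}E_j-I\Big\|_T\le\rho\qquad\text{for all } j \text{ and } e.$$

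Let $k=3N$, let $C$ be a $3\times3$ cyclic permutation matrix, and define the linear space

$$\mathcal S=\Big\{\bigoplus_{j=1}^N\big(y_jI_3+(w-y_j)C\big):\ w,y_j\in\mathbb R,\ \sum_{j\in e}y_j=w\text{ for all }e\Big\}\subseteq\mathbb R^{k\times k}.$$

Both players have the decision space $\mathbb R^{k+1}\otimes\mathbb R^k$, so $m=n=k(k+1)$. Denote the standard bases of the two factors by $d_0,\dots,d_k$ and $b_1,\dots,b_k$, and put

$$\omega=\sum_{a=1}^k(d_a-d_0)\otimes b_a,\qquad \mathcal K=\{(I\otimes S)\omega:S\in\mathcal S\}.$$

Let $\Pi_0$, $\Pi_\omega$, and $\Pi_{\mathcal K}$ be the orthogonal projections onto $(d_0+\dots+d_k)\otimes\mathbb R^k$, $\mathbb R\omega$, and $\mathcal K$. The last two spaces are orthogonal to the first. Define

$$D=\operatorname{diag}(0,1,\dots,k)\otimes I_k,\qquad P=2\Pi_0+\Pi_{\mathcal K},\qquad R=2\Pi_0+\Pi_\omega .$$

For rational $0<\varepsilon\le\tfrac12$, the three costs are

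$$\begin{aligned}
J_1&=(1+\varepsilon^2)|x|^2-|u|^2,\\
J_{2,3}&=|u|^2-|x|^2\pm\big(u^\top Du-x^\top Dx\big)+\varepsilon\big(u^\top Pu-x^\top Rx\big)+\varepsilon^2|x|^2 .
\end{aligned} \tag{8}$$

They have the form (7) and can be computed in polynomial time.

Together, these costs force the leader's response to be nearly orthogonal. The matrix $D$ makes it nearly block diagonal, and $\Pi_0$ makes the blocks nearly equal. The other two projections impose the pattern $\mathcal S$ on the common block.

**Lemma 5.1.** *An exact solution of order $T$ yields an orthogonal matrix $U$ on $\mathbb R^n\otimes\mathbb R^T$ such that*

$$\sum_{t<T}J_i\big((Ux)_t,x_t\big)\ge\varepsilon^2|x|^2\qquad(i=1,2,3).$$

*Proof.* The matrix

$$V=\bigoplus_j\big(I_3\otimes E_j+C\otimes(I-E_j)\big)$$

is orthogonal and belongs to $\mathcal S\otimes\mathbb R^{T\times T}$. Put $U=I_{k+1}\otimes V$. This matrix commutes with $D$ and $\Pi_0$. It maps $\omega\otimes\mathbb R^T$ into $\mathcal K\otimes\mathbb R^T$, so $U^\top\Pi_{\mathcal K}U\succeq\Pi_\omega$. Substitution in (8) proves the claim. □

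The converse holds approximately, with an error independent of $T$.

**Lemma 5.2.** *There is an absolute integer constant $c\ge1$ with the following property. Let $B$ be a linear map from inputs supported on the first $T$ stages to square-summable outputs. Suppose that $\|B''\|_T\le\varepsilon$ and*

$$\sum_tJ_i\big((Bx)_t,x_t\big)\ge0\qquad\text{for all } x \text{ and } i=1,2,3.$$

*Then the cover system has an $s^c\sqrt\varepsilon$-solution of order $T$.*

*Proof.* Write $O^*(\varepsilon)$ for a quantity bounded by $\varepsilon$ times a fixed power of $s$. Write $X\approx X'$ if $\|X-X'\|_T$ is bounded by $\sqrt\varepsilon$ times a fixed power of $s$. All exponents are absolute constants. The relation $\approx$ is preserved by taking blocks, by adding at most $s$ relations, and by multiplying by matrices of bounded operator norm.

*Step 1: Replacing $B$ by an orthogonal matrix.* Put

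$$G_0=B^\top B-I,\qquad G_1=B^\top DB-D,\qquad G_2=B^\top PB-R .$$

The hypothesis reads

$$G_0\preceq\varepsilon^2I,\qquad G_0\pm G_1+\varepsilon G_2+\varepsilon^2I\succeq0 .$$

The first inequality gives $\|B\|^2\le5/4$, and hence $\|G_2\|\le3$. Averaging the other two gives $G_0+\varepsilon G_2+\varepsilon^2I\succeq0$. Combining these inequalities yields

$$\|G_0\|\le4\varepsilon,\qquad\|G_1\|\le4\varepsilon,\qquad G_2\succeq-2\varepsilon I .$$

Let $U$ be an orthogonal polar factor of the square matrix $B'$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,

$$\|B'-U\|_T\le\|B'^\top B'-I\|_T=\|G_0-B''^\top B''\|_T=O^*(\varepsilon).$$

Replacing $B$ by $U$ thus changes $G_1$ and $G_2$ by $O^*(\varepsilon)$ in $\|\cdot\|_T$. Therefore

$$\|DU-UD\|_T=O^*(\varepsilon),\qquad U^\top PU\succeq R-\Delta, \tag{9}$$

where $\Delta$ is symmetric and $\|\Delta\|_T=O^*(\varepsilon)$.

*Step 2: Two approximate inclusions.* Put $\Pi'=I-\Pi_0-\Pi_{\mathcal K}$, so that

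$$P=I+\Pi_0-\Pi'\preceq2I-(I-\Pi_0).$$

Compress the inequality in (9) by $\Pi_0$ and apply $\tau$. This gives

$$\|(I-\Pi_0)U\Pi_0\|_T^2\le\tau(\Pi_0\Delta)=O^*(\varepsilon).$$

Because $U$ is orthogonal, the left side and $\|\Pi_0U(I-\Pi_0)\|_T^2$ both equal $\tau(\Pi_0)-\|\Pi_0U\Pi_0\|_T^2$. In particular, $\|\Pi_0U\Pi_\omega\|_T^2=O^*(\varepsilon)$.

Compressing the same inequality by $\Pi_\omega$ gives

$$\|\Pi'U\Pi_\omega\|_T^2\le\|\Pi_0U\Pi_\omega\|_T^2+\tau(\Pi_\omega\Delta)=O^*(\varepsilon).$$

Consequently,

$$(I-\Pi_0)U\Pi_0\approx0,\qquad(I-\Pi_{\mathcal K})U\Pi_\omega\approx0. \tag{10}$$

*Step 3: Extracting the common block.* Split $U$ into blocks $U_{ab}$, $0\le a,b\le k$. The $(a,b)$ block of $DU-UD$ is $(a-b)U_{ab}$, so

$$U\approx U_{\mathrm d}:=\operatorname{diag}(U_{00},\dots,U_{kk}).$$

Let $V$ be the average of the $U_{aa}$, so that $\|V\|\le1$. Each block in row $a$ of $(I-\Pi_0)U_{\mathrm d}\Pi_0$ equals $(U_{aa}-V)/(k+1)$. By (10),

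$$U\approx I\otimes V,\qquad V^\top V\approx I\approx VV^\top. \tag{11}$$

Every $S\in\mathbb R^{k\times k}$ satisfies $|(I\otimes S)\omega|\ge\|S\|_{\mathrm{Fr}}$. Hence its Frobenius distance from $\mathcal S$ is at most $|(I-\Pi_{\mathcal K})(I\otimes S)\omega|$. Apply this to the $T^2$ coefficient matrices of $V\in\mathbb R^{k\times k}\otimes\mathbb R^{T\times T}$ and sum the squares. We obtain $\hat V\in\mathcal S\otimes\mathbb R^{T\times T}$ with

$$\|V-\hat V\|_T\le|\omega|\,\big\|(I-\Pi_{\mathcal K})(I\otimes V)\Pi_\omega\big\|_T .$$

Since $|\omega|=\sqrt{2k}$, (10) and (11) imply $V\approx\hat V$.

*Step 4: Reading off the solution.* Let $Y_j$ be the $T\times T$ block of $V$ at one position where the pattern $\mathcal S$ has the entry $y_j$. Let $Z_j$ be its block at one position where the pattern has $w-y_j$. These blocks are contractions. With $W=Y_1+Z_1$, Step 3 gives

$$V\approx\bigoplus_j(I_3\otimes Y_j+C\otimes Z_j),\qquad Y_j+Z_j\approx W,\qquad\sum_{j\in e}Y_j\approx W .$$

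The matrices $I_3,C,C^\top$ have disjoint supports. Reading off the blocks of (11) therefore yields

$$Y_j^\top Y_j+Z_j^\top Z_j\approx I,\qquad Y_j^\top Z_j\approx0,\qquad Y_jZ_j^\top\approx0 .$$

Put $E_j=Y_j^\top Y_j$. Then $0\preceq E_j\preceq I$, and

$$E_j-E_j^2\approx Y_j^\top(Y_jZ_j^\top)Z_j\approx0,\qquad
\sum_{j\in e}E_j\approx\sum_{j\in e}Y_j^\top W\approx W^\top W\approx I .$$

These are the required estimates. □

### 5.2 Proofs of the Complexity Results

*Proof of Theorem 5.1.* For tuples of length three, the existence of an exact solution of order one is positive one-in-three satisfiability, which is NP-complete [17]. Take $\varepsilon=(8s^c)^{-2}$. If the instance is satisfiable, Lemma 5.1 with $T=1$ gives an optimal leader function.

Conversely, an optimal static leader function satisfies the hypotheses of Lemma 5.2 with $T=1$ and $B''=0$. It thus gives a scalar $\tfrac18$-solution. Each $E_j$ is within $\tfrac14$ of $0$ or $1$. After rounding, each tuple has an integer sum within $\tfrac78$ of $1$, so the instance is satisfiable.

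For strong hardness, note that $1/\varepsilon$ and all entries are polynomially bounded. For $i=2,3$, round $A_i$ to a matrix $\tilde A_i$ with a polynomially bounded common denominator and

$$A_i-\tfrac14\varepsilon^2I\preceq\tilde A_i\preceq A_i .$$

The function from Lemma 5.1 retains the margin $\varepsilon^2/2$. Any optimal function for the rounded costs is optimal for (8).

Finally, condition (2) for $J_1$ says exactly that $B$ maps the closed unit ball into $\{|u|^2<1+\varepsilon^2\}$. Replacing the first type by these constraints proves the second assertion. □

*Proof of Theorem 5.2.* Compute the cover system and the number $\rho$ of Lemma A.1. Use the costs (8) with $\varepsilon=(\rho/s^c)^2$.

If the machine halts, there is an exact solution of some order $T$. Divide time into blocks of length $T$. Let the leader play zero in the first block. In every later block, let her play $U$ times the follower's deviations in the preceding block, with $U$ from Lemma 5.1. This rule is bounded, causal, and periodic, and it has memory $2T-1$. The costs (7) contain no products of $u$ and $x$, so the delay does not change the total costs. The rule is therefore optimal with $\delta=\varepsilon^2$.

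If some rule with fading memory is optimal, then by (3) its restriction satisfies the hypotheses of Lemma 5.2 for large $T$. This gives a $\rho$-solution, so the machine halts.

Suppose now that a bound $M\ge1$ on the necessary memory could be computed. Choose an integer $T\ge2nM/\varepsilon^2$. An optimal rule with memory $M$ has $\|B\|^2\le2$ and a tail of rank at most $nM$, so $\|B''\|_T^2\le\varepsilon^2$. The machine would then halt if and only if some real matrix of size $n(T+M)\times nT$ satisfied the hypotheses of Lemma 5.2. This is a sentence in the decidable first-order theory of the reals, contradicting the undecidability of the halting problem. □

*Remark 5.1.* The static hardness does not depend on vanishing gradients. Give the leader an additional unconstrained variable $v$ and replace $J_i$ by $J_i+v$. Every type now has a nonzero gradient in the leader's variables, as required in [2, 3]. Condition (4) forces the gain of $v$ to vanish, so the existence problem is unchanged.

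### 5.3 Unrestricted Memory

For costs of the form (7), undecidability disappears when the restriction on memory is removed. The following condition uses Choi's parametrization of completely positive maps [18].

**Proposition 5.1.** *Let any finite number of costs of the form (7) be given. The repeated game has an optimal rule, with no restriction on memory, if and only if there is a positive semidefinite matrix $X$, with $m\times m$ blocks $X_{ab}$, such that*

$$\big[\operatorname{tr}(P_iX_{ab})\big]_{a,b=1}^n\succ R_i\qquad\text{for all }i.$$

*Proof.* For $X=\sum_j\operatorname{vec}(K_j)\operatorname{vec}(K_j)^\top$, the left side equals $\sum_jK_j^\top P_iK_j$. Given an optimal rule, consider deviations at stage zero only and take $K_j=B_{j0}$. The series converges because the rule is bounded.

Conversely, write $X$ in this form with finitely many terms $K_0,\dots,K_{\kappa-1}$. The rule $u_{\kappa t+j}=K_jx_t$ is bounded, causal, and optimal. □

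## 6 Conclusions

For quadratic follower costs and an interior desired equilibrium, the existence question raised in [3] has an exact polynomial-time answer in two nonconvex settings: two types with an unconstrained leader, and one type with the ellipsoidal constraints of Sect. 4. In each setting, one further type makes the problem strongly NP-hard.

In the repeated game without linear terms, fading memory is of no help against two types. Against three types it can help, but whether it suffices is undecidable. No effectively checkable condition can therefore be both necessary and sufficient in that setting.

Boundary equilibria and state dynamics have not been treated. It also remains open whether undecidability persists in fixed dimensions, or with unrestricted memory when the costs contain products of the two players' decisions.

## Appendix

A finite game consists of a question set $\mathcal X$, an answer set $\mathcal Y$, a probability distribution $\pi$ on $\mathcal X^2$, and a set $\mathcal R$ of rejected tuples $(\xi,\xi',a,a')$, each with $\pi(\xi,\xi')>0$. A *strategy of order $T$* is a family of positive semidefinite complex $T\times T$ matrices $E_{\xi a}$ with $\sum_aE_{\xi a}=I$ for every $\xi$. Its *loss* is

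$$\sum_{(\xi,\xi',a,a')\in\mathcal R}\pi(\xi,\xi')\,\tau(E_{\xi a}E_{\xi'a'}).$$

**Theorem A.1** (Ji, Natarajan, Vidick, Wright, and Yuen [15]). *From a Turing machine one can compute a finite game with the following properties. If the machine halts, some strategy consisting of projections has zero loss. Otherwise, every strategy of every order has loss at least $1/2$.*

This is the trace form of their result, with $\mathcal X$ the disjoint union of the two players' question sets. Their perfect strategies are finite-dimensional, projective, and consistent. Such a strategy defines a tracial state on a finite-dimensional algebra (see [19]), and one restricts to a matrix summand of positive weight. Conversely, every strategy above is realized with a maximally entangled state, the second player using the transposed matrices. Their soundness bound therefore applies to it.

**Lemma A.1.** *From a Turing machine one can compute a cover system and a rational $\rho\in(0,1)$ with the following properties. If the machine halts, the system has an exact solution. Otherwise, it has no $\rho$-solution of any order.*

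*Proof.* Take the game of Theorem A.1. Introduce an index for each pair $(\xi,a)$, and for each $\xi$ the tuple of all $(\xi,a)$. For each rejected $(\xi,\xi',a,a')$, introduce a new index $j$ and the triple $((\xi,a),(\xi',a'),j)$. Put $\rho=1/(13|\mathcal Y|^2)$.

In a projective strategy with zero loss, the two projections $E,E'$ of a rejected tuple satisfy $\tau(EE')=0$, and hence $EE'=0$. Assign the projection $I-E-E'$ to the new index. Identifying $\mathbb C^T$ with $\mathbb R^{2T}$ gives an exact real solution.

Conversely, take a $\rho$-solution. For the matrices $E,E',E''$ of one of these triples, the Cauchy–Schwarz inequality gives

$$\tau(EE')\le\tau\big(E(E'+E'')\big)=\tau\big(E(E+E'+E''-I)\big)+\tau(E-E^2)\le2\rho .$$

For each $\xi$, put $S=\sum_aE_{\xi a}$ and $K=\max(S,I)^{-1/2}$, using the spectral calculus. Replace each $E_{\xi a}$ by $KE_{\xi a}K$, and add the positive part $(I-S)_+$ to one of them. The new matrices are positive semidefinite and sum to $I$, so they form a strategy.

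We have $\|K\|\le1$, $\|K-I\|_T\le\rho/2$, and $\|(I-S)_+\|_T\le\rho$. Each matrix has therefore moved by at most $2\rho$ in $\|\cdot\|_T$, and each rejected pair now has $\tau(EE')\le6\rho$. The loss is at most $6\rho|\mathcal Y|^2<1/2$, so the machine halts. □

## References

[1] Ho, Y.C., Luh, P., Olsder, G.: A control-theoretic view on incentives. Automatica 18(2), 167–179 (1982)

[2] Zheng, Y.P., Başar, T.: Existence and derivation of optimal affine incentive schemes for Stackelberg games with partial information: a geometric approach. Int. J. Control 35(6), 997–1011 (1982)

[3] Groot, N., De Schutter, B., Hellendoorn, H.: Optimal affine leader functions in reverse Stackelberg games: existence conditions and characterization. J. Optim. Theory Appl. 168(1), 348–374 (2016)

[4] Cansever, D., Başar, T.: A minimum sensitivity approach to incentive design problems. Large Scale Syst. 5, 233–244 (1983)

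[5] Matt, J.G., Bolognani, S., Dörfler, F.: Optimal functional incentives for control: the linear-quadratic case with bilinear incentives. arXiv:2604.27770 (2026)

[6] Yuan, Y.: On a subproblem of trust region algorithms for constrained optimization. Math. Program. 47, 53–63 (1990)

[7] Lancaster, P., Rodman, L.: Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. SIAM Rev. 47(3), 407–443 (2005)

[8] Li, C.K., Sze, N.S.: Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. Proc. Amer. Math. Soc. 136, 3013–3023 (2008)

[9] Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. 49(3), 371–418 (2007)

[10] van Waarde, H.J., Camlibel, M.K., Mesbahi, M.: From noisy data to feedback controllers: nonconservative design via a matrix S-lemma. IEEE Trans. Autom. Control 67(1), 162–175 (2022)

[11] Jackson, M.O., Sonnenschein, H.F.: Overcoming incentive constraints by linking decisions. Econometrica 75(1), 241–257 (2007)

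[12] Blondel, V., Gevers, M.: Simultaneous stabilizability of three linear systems is rationally undecidable. Math. Control Signals Syst. 6, 135–145 (1993)

[13] Fritz, T.: Quantum logic is undecidable. Arch. Math. Logic 60, 329–341 (2021)

[14] Haagerup, U., Musat, M.: Factorization and dilation problems for completely positive maps on von Neumann algebras. Commun. Math. Phys. 303, 555–594 (2011)

[15] Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H.: MIP\* = RE. Commun. ACM 64(11), 131–138 (2021). Full version: arXiv:2001.04383

[16] Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. 13, 255–299 (1992)

[17] Schaefer, T.J.: The complexity of satisfiability problems. In: Proceedings of the 10th ACM Symposium on Theory of Computing, pp. 216–226 (1978)

[18] Choi, M.D.: Completely positive linear maps on complex matrices. Linear Algebra Appl. 10, 285–290 (1975)

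[19] Paulsen, V.I., Severini, S., Stahlke, D., Todorov, I.G., Winter, A.: Estimating quantum chromatic numbers. J. Funct. Anal. 270, 2188–2222 (2016)
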